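\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\softmax}{softmax}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimally Unremovable LLM Watermarks\\ Without Hardness Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

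\begin{document}
\maketitle

\begin{abstract}
Once a watermarked language model is published, how much quality must an
adversary give up to escape detection? We propose an elementary scheme that is
statistically undetectable in the closed setting and unremovable in the open
setting. The adversary may have unlimited computing power; we only require that
his prior on the original model be smooth. For weak watermarks we determine the
cost of removal with its sharp constant, and we show that no scheme does better.
\end{abstract}

\section{Introduction}
A watermark is a statistical signal planted in the output of a large language
model (LLM), so that the owner can later recognize what the model wrote. An LLM
writes one token at a time, drawing each from a distribution over a fixed
dictionary. The signal is planted by changing these distributions with the help
of a secret key.

We work in the framework of Abdalla and Vershynin \cite{AV}, which has two
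settings. In the closed setting the users see only text, and a scheme should
have three properties.
\begin{itemize}
\item {\bf Undetectability:} Averaged over the key, a watermarked text has the
same distribution as an unwatermarked one.
\item {\bf Soundness:} A text written without the key is rarely flagged.
\item {\bf Completeness:} A text sampled from the watermarked model is usually
flagged.
\end{itemize}
In the open setting the watermarked model is published. An adversary can then
edit it, distill it, or merge it with another model before producing any text.
Completeness says nothing about such text, so a fourth property is needed.
\begin{itemize}
\item {\bf Unremovability:} However a text was produced from the published
model, it is either flagged or of poor quality.
\end{itemize}
We give a single scheme with all four properties, and we compute the price of
removing it.

\subsection{Related Work}
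The closed setting is well developed. Green lists were introduced in
\cite{KGW}, and undetectable schemes appear in \cite{Aar,CGZ,KTHL,AV}, among
others. Lattimore \cite{Lat} found a nearly optimal model-free detector for the
Gumbel scheme of \cite{Aar}. Given its key, that scheme is deterministic, so it
does not produce a model that one could publish. Undetectable schemes that
retain some of the model's randomness can be built by optimal transport
\cite{Tsur,grain}.

For the open setting, Christ, Gunn, Malkin and Raykova \cite{CGMR} add Gaussian
noise to the biases of the last layer. They observe that the adversary must be
uncertain about the original model, take his posterior to be Gaussian, and
prove unremovability for a detector that reads the weights. For a detector that
reads text, their adversary may change only the biases. They also assume that
these changes nearly preserve the softmax normalization and that the scores of
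distinct tokens are independent. General adversaries are left for future work.
GaussMark \cite{BRS} perturbs other weights and correlates the key with the
gradient of the log-likelihood; its guarantees concern unmodified text. More
recently, \cite{SSH} bounded the effect of model edits on a low-rank watermark,
and \cite{SGSV} showed experimentally that merging with the base model erodes
several watermarks, including GaussMark.

Abdalla and Vershynin \cite{AV} perturb the logits at each step by a Gaussian
mixture with noise level $\e$. Let $N$ be the length of the text, $d$ the size
of the dictionary, $\delta$ the false positive rate, and $p_j^*$ the largest
token probability at step $j$. Their main theorem for the open setting
\cite[Theorem 4.4]{AV} detects unmodified text once
\begin{equation}\label{eq:AV}
\e\sum_{j=1}^N(1-p_j^*)\ \ge\ 1200\sqrt{2N\log(1/\delta)},
\end{equation}
with some room to spare. Unremovability is a separate statement
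\cite[Proposition 4.2]{AV}: under the $k$-BPC conjecture, and if
$d^{c}\ll N^{1+c}\ll d$ for some $c>0$, a polynomial-time adversary cannot
learn the law of the perturbed logits. That statement does not tell us what the
detector returns on the adversary's text.

\subsection{Main Contributions}
Our scheme also perturbs the logits by a Gaussian mixture, but the component of
the mixture is drawn from the LLM itself. Let $p_j$ be the token distribution
at step $j$, and measure the randomness of the text by
$F=\sum_j(1-\|p_j\|_2^2)$. This quantity lies between $\sum_j(1-p_j^*)$ and
twice that sum. Let $\sigma$ be the scale of the adversary's uncertainty about
the logits.

Our main result is Theorem \ref{thm:main}. Up to lower order terms, it says
that if
\begin{equation}\label{eq:informal}
\sqrt{F/2}\ \ge\ \frac{\sqrt{\log(1/\delta)}}{\e}+\frac{\sqrt K}{\sigma},
\end{equation}
then the text of \emph{every} adversary is either flagged or lies in a set to
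which the original model gives probability about $e^{-K}$. This improves the
open setting result of \cite{AV} in three ways.
\begin{itemize}
\item Detection is guaranteed after an arbitrary attack. There is no hardness
conjecture, no bound on running time, and no relation between $N$ and $d$.
\item For unmodified text and small $\e$, condition \eqref{eq:AV} is replaced by
$\e^2\sum_j(1-p_j^*)\ge(2+o(1))\log(1/\delta)$, in which $N$ does not appear.
\item The same scheme is exactly undetectable.
\end{itemize}

Our second result, Theorem \ref{thm:optimal}, shows that \eqref{eq:informal} is
optimal, constants included. Suppose that the watermark may cost $D$ in
Kullback--Leibler divergence, and that an adversary who ignores the published
model pays $K_0$. For product models and small Gaussian uncertainty, the largest
removal cost that any scheme can enforce is
\[
K=(1+o(1))\,K_0\Big(1-\sqrt{\log(1/\delta)/D}\Big)^2 .
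\]
Our scheme attains it. In particular, once $D\gg\log(1/\delta)$, removing the
watermark costs almost as much as never seeing the model.

These gains have two prices. First, unremovability holds on average over the
adversary's prior. This hypothesis is different from the one in \cite{AV}, and
something of its kind is necessary (Remark \ref{rem:necessary}). Second, our
main detector uses the original model. In the open setting this is harmless,
since the key and the published model determine it. Even so, Theorem
\ref{thm:free} treats the model-free statistics of \cite{AV} and \cite{CGMR}.
It shows that they too withstand arbitrary adversaries, with the constant
$1200$ in \eqref{eq:AV} replaced by $1$. We do not claim to improve the
model-free rates of \cite{Lat} in the closed setting. Finally, Theorem
\ref{thm:quality} covers general architectures and measures of quality.

The proofs rest on the principle that an accurate estimate must correlate with
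the noise in its input. This principle comes from fingerprinting and tracing
attacks \cite{Kil,Tar,DSSUV,CWZ}. We use it in an exponential form, and we apply
it twice: once to the adversary and once to the original model.

\subsection{Roadmap}
Section \ref{sec:form} sets up the testing problem and the adversary. Section
\ref{sec:closed} presents the scheme and its guarantees in the closed setting.
Section \ref{sec:open} proves unremovability and discusses its optimality. The
remaining proofs are in the appendix.

\section{The Hypothesis Testing Formulation}\label{sec:form}
Let $d\ge2$ and fix a prompt. A text is a sequence
$x=(x_1,\ldots,x_N)\in[d]^N$. We view a model as a finite table
$\theta\in\R^{\mathcal R\times d}$ of logits. A public rule assigns a row
$r(c)\in\mathcal R$ to each context $c$, and row $r$ defines the distribution
\[
p_r=\softmax(\theta_r),\qquad
p_r(i)=\frac{e^{\theta_r(i)}}{e^{\theta_r(1)}+\cdots+e^{\theta_r(d)}}.
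\]
For a given text we abbreviate $r_j=r(x_1,\ldots,x_{j-1})$ and $p_j=p_{r_j}$.
The model generates $x$ with probability $p_\theta(x)=\prod_jp_j(x_j)$.

We assume that $r_1,\ldots,r_N$ are distinct for every text. Taking $r(c)=c$
gives every LLM, and taking $r_j=j$ gives the \emph{product models}. The table
may contain further rows, for instance those used by other prompts. With $e_i$
denoting the standard basis of $\R^d$, set
\[
F=\sum_{j=1}^N\big(1-\|p_j\|_2^2\big),\qquad
T=\sum_{j=1}^N\|e_{x_j}-p_j\|_2^2 .
\]
Both are functions of $(\theta,x)$.

Given $\theta$, a scheme draws a key and a watermarked distribution $q$ on
texts. Its \emph{distortion} is $\E\KL(q\,\|\,p_\theta)$. The detector returns
True or False.

\medskip
\textbf{Detection Hypothesis Testing:}
\begin{itemize}
\item $H_0$: Given $\theta$, the text is independent of the key.
\item $H_a$: The text was produced from the watermarked model.
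\end{itemize}
The scheme is \emph{sound} if under $H_0$, for every $\theta$, the detector
returns True with probability at most $\delta$. Throughout,
$\delta,\eta\in(0,1)$.

In the closed setting $\theta$ is fixed, and $H_a$ means that $x\sim q$. In the
open setting an \emph{adversary} is any randomized map from the whole
watermarked model to a text. His knowledge of the original model is described
by a prior, from which $\theta$ is drawn. We call the prior
\emph{$\sigma$-smooth} if it has a density $e^{-V}$ with $V\in C^2$ and
\[
\nabla^2V\preceq\sigma^{-2}I .
\]
The entries of $\theta$ need not be independent, and $V$ need not be convex.
For example, let $\theta=m+\sigma\xi$, where $\xi$ is standard Gaussian and $m$
is any table, fixed or random, independent of $\xi$. This prior is
$\sigma$-smooth because
$\nabla^2V=\sigma^{-2}I-\sigma^{-4}\operatorname{Cov}(m\,|\,\theta)$. One may
think of $m$ as a public base model and of $\sigma\xi$ as private fine-tuning.

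It remains to define poor quality. A family of sets $B_\theta\subset[d]^N$ is
\emph{$K$-atypical} if
\[
\E\,p_\theta(B_\theta)\le2e^{-K}.
\]
The family may depend on neither the key nor the adversary. Unremovability asks
for a $K$-atypical family, with $K$ large, that contains the adversary's text
almost whenever it escapes detection.

\begin{remark}[Uncertainty is necessary]\label{rem:necessary}
An adversary who knows $\theta$ can sample from $p_\theta$. This is efficient,
loses no quality, and by soundness is flagged with probability at most
$\delta$. So every unremovability theorem must limit his knowledge of $\theta$,
and a hardness conjecture alone cannot do so.
\end{remark}

\section{Closed Setting}\label{sec:closed}
\subsection{The watermarking scheme}\label{sec:scheme}
Fix $\e>0$. Independently for each row $r$, draw a token $y_r\sim p_r$ and an
independent vector $G_r\sim N(0,\e^2I_d)$, and set
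\begin{equation}\label{eq:scheme}
\Delta_r=G_r+\e^2e_{y_r}.
\end{equation}
The key is $(G,y)$. The watermarked model is the table $Y=\theta+\Delta$. Its
rows define $q_r=\softmax(Y_r)$, and its distribution on texts is $q=p_Y$.

The reason for the shift $\e^2e_{y_r}$ is the following identity. Let $\varphi$
be the density of $N(0,\e^2I_d)$. Since
$\varphi(z-\e^2e_i)=\varphi(z)e^{z(i)-\e^2/2}$, the density of $\Delta_r$ is
\begin{equation}\label{eq:density}
f_r(z)=e^{-\e^2/2}\varphi(z)\sum_{i=1}^dp_r(i)e^{z(i)},
\end{equation}
and therefore
\begin{equation}\label{eq:bayes}
f_r(\Delta_r)\,q_r(i)=p_r(i)\,\varphi(\Delta_r-\e^2e_i).
\end{equation}
In words, $q_r$ is the posterior of $y_r$ given $\Delta_r$. Passing from $p_r$
to $q_r$ is thus one step of stochastic localization \cite{Eld,EAM}.

\begin{remark}[Practical considerations]
Generating or checking a text touches only $N$ rows, which can be sampled when
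they are needed. If $r(c)=c$, the full table is exponentially large. We allow
the adversary to read all of it, but it could not be distributed as a file of
weights. Sections \ref{sec:free} and \ref{sec:quality} treat watermarks that
can.
\end{remark}

\subsection{Undetectability}
\begin{proposition}[Undetectability]\label{prop:undet}
Fix $\theta$ and let $x\sim q$. Averaged over the key, $x$ has law $p_\theta$.
Given $x$, the vectors $\Delta_{r_j}$ are independent with laws
$N(\e^2e_{x_j},\e^2I_d)$. Moreover, the distortion is at most
$\frac{\e^2}2\,\E_{x\sim p_\theta}F$.
\end{proposition}

\begin{proof}
Multiply \eqref{eq:bayes} over the distinct rows $r_1,\ldots,r_N$. The joint
density of $x$ and $(\Delta_{r_j})_{j\le N}$ is then
$p_\theta(x)\prod_j\varphi(\Delta_{r_j}-\e^2e_{x_j})$, which proves the first
two claims.

Next, $\E\KL(q_r\|p_r)$ is the mutual information between $y_r$ and $\Delta_r$.
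Hence it is at most
\[
\E\KL\big(N(\e^2e_{y_r},\e^2I_d)\,\big\|\,N(\e^2p_r,\e^2I_d)\big)
=\frac{\e^2}2\big(1-\|p_r\|_2^2\big).
\]
The probability that $q$ reaches a context depends only on the earlier rows,
and its mean is the corresponding probability under $p_\theta$. The chain rule
for $\KL$ now gives the last claim.
\end{proof}

\subsection{Soundness and Completeness}
The detector correlates the centered perturbation with the gradient of the
log-likelihood. Apart from the centering, this is the statistic of \cite{BRS}.
Set
\[
\tau=\sqrt{(\e^{-2}+1/2)\log(1/\delta)}\ \le\ (1/\e+1)\sqrt{\log(1/\delta)}.
\]

\begin{algorithm}
\caption{Watermark Detection}\label{alg}
\begin{algorithmic}
\Require The text $x$, the model $\theta$, the key, and the tolerance $\delta$.
\Ensure True or False.
\State Compute $Z=\sum_{j=1}^N\ip{\Delta_{r_j}-\e^2p_j}{e_{x_j}-p_j}$.
\State Return True exactly when $Z\ge\e^2\tau\sqrt{2T}$.
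\end{algorithmic}
\end{algorithm}

\begin{proposition}[Soundness]
Algorithm \ref{alg} is sound.
\end{proposition}

\begin{proof}
Under $H_0$ we may fix $\theta$ and $x$. Write $v_j=e_{x_j}-p_j$. The Gaussian
part of $Z$ has law $N(0,\e^2T)$. The rest is the independent sum
$\e^2\sum_j(v_j(y_{r_j})-\E v_j(y_{r_j}))$. The entries of $v_j$ lie in an
interval of length $\sqrt2\|v_j\|_2$, so Hoeffding's lemma gives
\[
\E e^{tZ}\le\exp\big(t^2(\e^2+\e^4/2)T/2\big).
\]
The Chernoff bound yields $\PP\{Z\ge\e^2\tau\sqrt{2T}\}\le\delta$.
\end{proof}

\begin{theorem}[Completeness]\label{thm:complete}
Fix $\theta$ and let $x\sim q$. If
\begin{equation}\label{eq:complete}
\sqrt{n/2}\ \ge\ \Big(\frac1\e+1\Big)\sqrt{\log(1/\delta)}
+\Big(\frac1\e+2\Big)\sqrt{\log(1/\eta)},
\end{equation}
then $\PP\{F\ge n\text{ and Algorithm \ref{alg} returns False}\}\le2\eta$.
\end{theorem}

The proof needs one lemma, which says that $T$ is rarely much smaller than $F$.

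\begin{lemma}[Empirical randomness]\label{lem:TF}
If $x\sim p_\theta$ and $n>4u>0$, then
\[
\PP\big\{F\ge n,\ \sqrt T<\sqrt n-2\sqrt u\big\}\le e^{-u}.
\]
\end{lemma}

The proof is in Appendix \ref{app:TF}.

\begin{proof}[Proof of Theorem \ref{thm:complete}]
Let $u=\log(1/\eta)$. By Proposition \ref{prop:undet}, $x\sim p_\theta$, and
given $x$ we have $Z\sim N(\e^2T,\e^2T)$. So, outside an event of probability
$\eta$,
\[
Z\ge\e^2T-\e\sqrt{2Tu}=\e^2\sqrt{2T}\,\big(\sqrt{T/2}-\sqrt u/\e\big).
\]
By Lemma \ref{lem:TF} and \eqref{eq:complete}, outside another such event,
$F\ge n$ implies $\sqrt{T/2}\ge\sqrt{n/2}-\sqrt{2u}\ge\tau+\sqrt u/\e$. The
detector then returns True.
\end{proof}

The watermark can also be found without the model, using the test of
\cite[Algorithm 2]{AV}. That test returns True when
$\sum_jG_{r_j}(x_j)\ge\e\sqrt{2N\log(1/\delta)}$, and it is sound by the
Gaussian tail bound.

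\begin{proposition}[Model-free completeness]\label{prop:free}
Fix $\theta$, let $x\sim q$, and suppose that
\[
e^{-2\e^2}\alpha\sqrt{N/2}\ \ge\ \frac1\e\sqrt{\log(1/\delta)}
+\Big(\frac1\e+\frac12\Big)\sqrt{\log(1/\eta)}.
\]
Then the probability that $\frac1N\sum_j(1-p_j^*)\ge\alpha$ and this test
returns False is at most $2\eta$.
\end{proposition}

The proof is in Appendix \ref{app:free}. The leading constant is
$\e e^{-2\e^2}$. For $\e=1/2$ it exceeds $0.3$, compared with $1/20$ in
\cite[Theorem 3.5]{AV} and $\e/1200$ in \cite[Theorem 4.4]{AV}.

\section{Open Setting}\label{sec:open}
\subsection{Unremovability}
We now publish the table $Y$ of Section \ref{sec:scheme}. The scheme and the
detector are unchanged. In particular, neither depends on the prior or on
$\sigma$.

\begin{theorem}[Unremovability]\label{thm:main}
Let $\theta$ be drawn from a $\sigma$-smooth prior, and let $n,K>0$ satisfy
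\begin{equation}\label{eq:main}
\sqrt{\frac n2}\ \ge\ \Big(\frac1\e+1\Big)\sqrt{\log\frac1\delta}
+\Big(\frac1\sigma+5\Big)\sqrt K
+\Big(\frac1\e+\frac1\sigma+3\Big)\sqrt{\log\frac1\eta}.
\end{equation}
Then there is a $K$-atypical family $B_\theta$ such that the text $x$ of every
adversary satisfies
\[
\PP\big\{F\ge n,\ x\notin B_\theta,\text{ and Algorithm \ref{alg} returns False}\big\}\le\eta .
\]
\end{theorem}

Here is the idea. We construct a score $W(\theta,x)$ that does not involve the
key. For text from the original model, $W$ is close to $T$. For any text
computed from $Y$, the statistic $Z$ is close to $\e^2W$. So an adversary can
make $Z$ small only by making $W$ small, and then his text is atypical. Both
approximations come from the next lemma.

\begin{lemma}[Exponential integration by parts]\label{lem:ibp}
Let $X$ be a random vector with density proportional to $e^{-U}$, where
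$U\in C^2$. Let $v$ be a $C^1$ vector field whose Jacobian $J$ is symmetric and
has operator norm at most $\Lambda$ everywhere. Suppose that
$v(z)^\top\nabla^2U(z')\,v(z)\le b(z)$ for all $z,z'$. If $|t|\Lambda\le1/2$,
then
\[
\E\exp\Big(t\big(\ip{\nabla U}{v}-\tr J\big)
-t^2\big(b/2+\|J\|_{\mathrm F}^2\big)\Big)\le1,
\]
where all functions are evaluated at $X$.
\end{lemma}

For constant $v$, this is the known fact that the score of a log-smooth measure
is sub-Gaussian \cite{Neg,AC}. We prove the general case in Appendix
\ref{app:ibp}, by the same change of variables.

\begin{proof}[Proof of Theorem \ref{thm:main}]
{\bf Step 1: A tail bound.} Fix $x$ and let $s=\nabla_\theta\log p_\theta(x)$.
Row $r_j$ of $s$ is $e_{x_j}-p_j$, and its other rows vanish. Thus
$\|s\|_2^2=T$. The Jacobian of $s$ is $-H$, where $H$ is block diagonal with
nonzero blocks $H_j=\operatorname{diag}(p_j)-p_jp_j^\top$.

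The quadratic form $w^\top H_jw$ is the variance of $w(i)$ for $i\sim p_j$, so
$0\preceq H_j\preceq I/2$. Also,
\[
\|H_j\|_{\mathrm F}\le\tr H_j=1-\|p_j\|_2^2\le2\big(1-p_j(x_j)\big)
\le2\|e_{x_j}-p_j\|_2 .
\]
Hence $\tr H=F$ and $\|H\|_{\mathrm F}^2\le4T$.

Suppose that $\theta$ has density proportional to $e^{-U}$, where
$\nabla^2U\preceq(a-8)I$ and $a\ge8$. Put $M=\ip{\nabla U}{s}+F$. Lemma
\ref{lem:ibp} with $v=s$ gives $\E\exp(tM-at^2T/2)\le1$ for $|t|\le1$. Take
$t=\pm\beta/a$ with $0<\beta\le1$. When $\pm M\ge\beta T$, the exponent is at
least $\beta^2T/(2a)$. By Markov's inequality, for either sign and any $n'>0$,
\begin{equation}\label{eq:tail}
\PP\{\pm M\ge\beta T,\ T\ge n'\}\le\exp\big(-\beta^2n'/(2a)\big).
\end{equation}

{\bf Step 2: Parameters.} Let $n'=(\sqrt n-2\sqrt K)^2$, $a_1=\sigma^{-2}+9$ and
$a_2=\e^{-2}+a_1$. Set
\[
\beta=\sqrt{2a_1K/n'},\qquad\gamma=\sqrt{2a_2\log(1/\eta)/n'}.
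\]
Assumption \eqref{eq:main} implies that $n>4K$ and that
$\sqrt{n'/2}\ge\tau+\sqrt{a_1K}+\sqrt{a_2\log(1/\eta)}$. Equivalently,
\begin{equation}\label{eq:room}
(1-\beta-\gamma)\sqrt{n'/2}\ge\tau .
\end{equation}
In particular $\beta,\gamma<1$. Define the score $W=\ip{\nabla V(\theta)}{s}+F$
and the sets
\[
B_\theta=\{x:F\ge n,\ T<n'\}\ \cup\ \{x:T\ge n',\ W\le(1-\beta)T\}.
\]

{\bf Step 3: The original model.} Draw $\theta$ from the prior and then
$x\sim p_\theta$. By Lemma \ref{lem:TF}, the first part of $B_\theta$ has
probability at most $e^{-K}$.

For the second part, condition on $x$. The density of $\theta$ is then
proportional to $e^{-U}$ with $U=V-\log p_\theta(x)$. We have
$\nabla^2U\preceq(\sigma^{-2}+1/2)I$ and $M=W-T$. So \eqref{eq:tail}, with
$a=a_1$ and the minus sign, bounds the probability of the second part by
$e^{-K}$. Thus the family $B_\theta$ is $K$-atypical.

{\bf Step 4: The adversary.} Now let $x$ be the adversary's text, and condition
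on $(Y,x)$. Given $Y$, the text is independent of $\theta$. By
\eqref{eq:density}, the conditional density of $Y_r$ given $\theta$ is
\[
f_r(Y_r-\theta_r)=e^{-\e^2/2}\,\varphi(Y_r-\theta_r)\,
\frac{\sum_ie^{Y_r(i)}}{\sum_ie^{\theta_r(i)}} .
\]
Therefore the density of $\theta$ given $(Y,x)$ is proportional to $e^{-U}$ with
\[
U=V+\frac{\|Y-\theta\|_2^2}{2\e^2}+\sum_r\log\sum_ie^{\theta_r(i)} .
\]
Here $\nabla^2U\preceq(\sigma^{-2}+\e^{-2}+1/2)I$. Row $r$ of
$\nabla U-\nabla V$ equals $-(\Delta_r-\e^2p_r)/\e^2$, so $M=W-Z/\e^2$. By
\eqref{eq:tail}, with $a=a_2$ and the plus sign,
\begin{equation}\label{eq:adv}
\PP\{W-Z/\e^2\ge\gamma T,\ T\ge n'\}\le\eta .
\end{equation}

{\bf Step 5: Conclusion.} Suppose that $F\ge n$ and $x\notin B_\theta$. Then
$T\ge n'$ and $W>(1-\beta)T$. Outside the event in \eqref{eq:adv}, inequality
\eqref{eq:room} gives
\[
Z>\e^2(1-\beta-\gamma)T\ge\e^2\tau\sqrt{2T},
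\]
and the detector returns True.
\end{proof}

In \cite{AV}, the adversary aims to approximate the original distributions. The
theorem shows that he cannot do so and stay hidden.

\begin{corollary}[Accurate adversaries are detected]\label{cor}
In the setting of Theorem \ref{thm:main}, let $\hat p_\theta$ be the law of the
adversary's text given $\theta$. Then
\[
\PP\{F\ge n,\ \text{False}\}\le\eta+
\min\Big\{\E\TV(\hat p_\theta,p_\theta)+2e^{-K},\
\frac{\E\KL(\hat p_\theta\|p_\theta)+\log3}{K}\Big\}.
\]
\end{corollary}

\begin{proof}
We must bound $\E\hat p_\theta(B_\theta)$. The first bound is the definition of
total variation. The second is the Donsker--Varadhan inequality for the function
$K\mathbf 1\{x\in B_\theta\}$, whose exponential moment under the original model
is at most $3$.
\end{proof}

\subsection{Optimality}
Could another scheme make removal more expensive at the same distortion? We show
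that the answer is no, even among schemes that know the prior and have unlimited
computing power.

Consider product models with $\theta=m+\sigma\xi$, where $m\in\R^{N\times d}$ is
an arbitrary public table and $\xi$ is standard Gaussian. Put
\[
p_j^0=\softmax(m_j),\qquad F_0=\sum_{j=1}^N\big(1-\|p_j^0\|_2^2\big),\qquad
K_0=\frac{\sigma^2F_0}2 .
\]
To first order in $\sigma^2$, the number $K_0$ is the divergence paid by an
adversary who simply samples from the base model. We take a sequence of such
problems, with distortion budgets $D$, along which
\begin{equation}\label{eq:regime}
\sigma^2\log(Nd)\to0,\qquad\delta\to0,\qquad\frac D{K_0}\to0,\qquad
\frac{\log(1/\delta)}D\to\rho^2,\quad 0<\rho<1 .
\end{equation}
A scheme may publish any distribution $q$ on $[d]^N$, and its detector may read
$\theta$. We say that it is \emph{$K$-unremovable} if, for some $K$-atypical
families, $\PP\{x\notin B_\theta,\ \text{False}\}\to0$ uniformly over
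adversaries.

\begin{theorem}[The cost of removal]\label{thm:optimal}
Assume \eqref{eq:regime} and fix $\kappa>0$.
\begin{enumerate}[(a)]
\item If $\kappa<(1-\rho)^2$, then for a suitable $\e$ the scheme of Section
\ref{sec:scheme} is sound, has distortion at most $D$, and is
$\kappa K_0$-unremovable.
\item If $\kappa>(1-\rho)^2$, then no sound scheme with distortion at most $D$
is $\kappa K_0$-unremovable.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:optimal}. The attack in (b) merges the
published model with the base model, giving the former a weight just below
$\rho$. Merging, which is effective in experiments \cite{SGSV}, is therefore
asymptotically the best attack on our scheme.

\subsection{Detection without the model}\label{sec:free}
We turn to the schemes of \cite{AV} and \cite{CGMR}. In this subsection the
logits at context $c$ are $\ell_c^0+\theta_{r(c)}$, where $\ell^0$ is arbitrary
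and public. A text may now use the same row several times. We publish
$Y=\theta+G$, where $G$ has independent $N(0,\e^2)$ entries.

Let $h=h(x)$ be the table with ones at the entries $(r_j,x_j)$ and zeros
elsewhere. The detector returns True when
\begin{equation}\label{eq:freetest}
\ip{G}{h}\ge\e\sqrt{2N\log(1/\delta)}.
\end{equation}
It is sound because $\|h\|_2^2\le N$. Let $S_j=\{x_k:r_k=r_j\}$ and
$A=\sum_j(1-p_j(S_j))$. Two cases are of interest.
\begin{itemize}
\item If $r_j=j$, then \eqref{eq:freetest} is the detector of \cite{AV}, and
$A\ge\sum_j(1-p_j^*)$. Their scheme also adds a sparse shift that is independent
of $(\theta,G)$. The adversary can simulate this shift, so it does not affect
the result below.
\item If there is a single row, then $\theta$ is the bias of the last layer and
$\ip Gh$ is the text statistic of \cite{CGMR}. Here $A/N$ is the average
probability of the tokens that never occur in the text.
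\end{itemize}

\begin{theorem}[Model-free unremovability]\label{thm:free}
Let $\theta$ be drawn from a $\sigma$-smooth prior, and let $\alpha,K>0$ satisfy
\[
\alpha\sqrt{\frac N2}\ \ge\ \frac1\e\sqrt{\log\frac1\delta}
+\Big(\frac1\sigma+\frac12\Big)\sqrt K
+\Big(\frac1\e+\frac1\sigma\Big)\sqrt{\log\frac1\eta}.
\]
Then there is a $K$-atypical family $B_\theta$ such that, for every adversary,
\[
\PP\{A\ge\alpha N,\ x\notin B_\theta,\text{ and \eqref{eq:freetest} fails}\}\le\eta .
\]
\end{theorem}

\begin{proof}
For a constant field $v=h$ and a constant $b$, Lemma \ref{lem:ibp} and the
Chernoff bound give $\PP\{\pm\ip{\nabla U}{h}\ge\sqrt{2bu}\}\le e^{-u}$ for
either sign. Let $W=\ip{\nabla V}{h}$.

First let $x\sim p_\theta$ and condition on $x$, so that
$U=V-\log p_\theta(x)$. We have
\[
\log p_{\theta+th}(x)-\log p_\theta(x)
=\sum_{j=1}^N\Big(t-\log\big(1+(e^t-1)p_j(S_j)\big)\Big).
\]
The derivative at $t=0$ is $A$, and the second derivative is at least $-N/4$.
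Hence $\ip{\nabla U}{h}=W-A$, and we may take $b=N(\sigma^{-2}+1/4)$. It follows
that the sets
\[
B_\theta=\big\{x:W\le A-(1/\sigma+1/2)\sqrt{2NK}\big\}
\]
form a $K$-atypical family.

Next let $x$ be the adversary's text and condition on $(Y,x)$. Then
$U=V+\|Y-\theta\|_2^2/(2\e^2)$, so $\ip{\nabla U}{h}=W-\ip Gh/\e^2$, and we may
take $b=N(\sigma^{-2}+\e^{-2})$. With probability at least $1-\eta$,
\[
\ip Gh/\e^2\ge W-(1/\e+1/\sigma)\sqrt{2N\log(1/\eta)}.
\]
If also $A\ge\alpha N$ and $x\notin B_\theta$, the assumption gives
\eqref{eq:freetest}.
\end{proof}

This handles the general adversaries left open in \cite{CGMR}, without their
assumptions on normalization and independence. Our hypotheses concern the prior
and $A$, while theirs concern the posterior and the entropy, so the two theorems
are not formally nested.

\subsection{Other measures of quality}\label{sec:quality}
An atypical text might still be useful. For Gaussian priors we can address this
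directly, for any architecture and any value of $\sigma$.

Let $\theta=m+\sigma\xi$ now be the vector of all weights, with $m$ fixed, and
publish $Y=\theta+G$ with $G\sim N(0,\e^2I)$. Let $Q(\theta,x)$ be a measure of
quality that is $C^1$ in $\theta$ with $\|\nabla_\theta Q\|_2\le L$, where $L>0$.
For an independent copy $\xi'$ of $\xi$, define
\[
\theta_t=m+\sigma\big(t\xi+\sqrt{1-t^2}\,\xi'\big),\quad
\bar Q(x)=\E_{\xi'}Q(\theta_0,x),\quad
g(x)=\int_0^1\E_{\xi'}\nabla Q(\theta_t,x)\,dt .
\]
Thus $\bar Q(x)$ is the quality of $x$ as predicted without seeing $Y$. The
detector, which now uses $\theta$, $m$ and $\sigma$, returns True when
$\ip{G}{g(x)}\ge\e L\sqrt{2\log(1/\delta)}$. It is sound because
$\|g(x)\|_2\le L$.

\begin{theorem}[No hidden advantage]\label{thm:quality}
For every adversary, with probability at least $1-\eta$, the text is flagged or
\[
Q(\theta,x)\le\bar Q(x)+\frac{\sigma^2L}{\e}\sqrt{2\log(1/\delta)}
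+\Big(\frac{\sigma^2}\e+\frac{\pi\sigma}2\Big)L\sqrt{2\log(1/\eta)}.
\]
\end{theorem}

For example, the log-likelihood in the model of Section \ref{sec:form} has
$L=\sqrt{2N}$. With the other parameters fixed, the advantage per token of an
undetected text is then $O(N^{-1/2})$.

\begin{proof}
We adapt the interpolation argument of Maurey and Pisier \cite{Pis}.
Differentiating $Q(\theta_t,x)$ in $t$ shows that
\[
R\coloneqq Q(\theta,x)-\bar Q(x)-\frac{\sigma^2}{\e^2}\ip{G}{g(x)}
=\int_0^1\E_{\xi'}\ip{\nabla Q(\theta_t,x)}{w_t}\,dt,
\]
where
\[
w_t=\sigma\xi-\frac{\sigma t}{\sqrt{1-t^2}}\,\xi'-\frac{\sigma^2}{\e^2}\,G .
\]
The centered Gaussian vector $w_t$ is uncorrelated with both $Y$ and $\theta_t$.
Hence it is independent of $(\theta_t,x)$. Its coordinates are independent, with
standard deviation at most $c_t=\sigma/\sqrt{1-t^2}+\sigma^2/\e$.

Let $c=\int_0^1c_t\,dt=\pi\sigma/2+\sigma^2/\e$. Jensen's inequality, applied to
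$\E_{\xi'}$ and to the probability measure $c_t\,dt/c$, gives
\[
\E e^{\lambda R}\le\int_0^1\frac{c_t}{c}\,
\E\exp\Big(\frac{\lambda c}{c_t}\ip{\nabla Q(\theta_t,x)}{w_t}\Big)dt
\le e^{\lambda^2c^2L^2/2}.
\]
So $R\le cL\sqrt{2\log(1/\eta)}$ with probability at least $1-\eta$. If the text
is not flagged, the claim follows.
\end{proof}

\appendix

\section{Proof of Lemma \ref{lem:TF}}\label{app:TF}
The variable $X_j=\|e_{x_j}-p_j\|_2^2$ lies in $[0,2]$. Given the earlier tokens,
its mean is $1-\|p_j\|_2^2$. For $t\ge0$ we have
\[
e^{-tX_j}\le1-tX_j+t^2X_j^2/2\le1-(t-t^2)X_j .
\]
Conditioning successively, we obtain $\E\exp((t-t^2)F-tT)\le1$.

Take $t=\sqrt{u/n}<1/2$. On the event in the lemma,
$T<(1-2t)^2n\le(1-2t)F$. The exponent is then at least $t^2F\ge u$, and Markov's
inequality finishes the proof.

\section{Proof of Proposition \ref{prop:free}}\label{app:free}
Condition on $x$. By \eqref{eq:bayes} and Proposition \ref{prop:undet}, the
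pairs $(\Delta_{r_j},y_{r_j})$ are independent,
$\Delta_{r_j}\sim N(\e^2e_{x_j},\e^2I_d)$, and $y_{r_j}$ has law $q_{r_j}$ given
$\Delta_{r_j}$. Fix one step and drop its index, so that $x$ denotes a single
token. By \eqref{eq:scheme},
\begin{equation}\label{eq:split}
G(x)=\big(\Delta(x)-\e^2\big)+\e^2\,\mathbf 1\{y\ne x\}.
\end{equation}
The convexity of $1/t$ gives
\[
\frac1{1-q(x)}=1+\frac{p(x)e^{\Delta(x)}}{\sum_{i\ne x}p(i)e^{\Delta(i)}}
\le1+\frac{p(x)}{(1-p(x))^2}\sum_{i\ne x}p(i)e^{\Delta(x)-\Delta(i)} .
\]
Since $\E e^{\Delta(x)-\Delta(i)}=e^{2\e^2}$, the right side has mean at most
$e^{2\e^2}/(1-p(x))$. Using convexity again,
\[
\PP\{y\ne x\}=\E\big(1-q(x)\big)\ge e^{-2\e^2}\big(1-p(x)\big)
\ge e^{-2\e^2}(1-p^*).
\]
Now sum \eqref{eq:split} over the steps and let $u=\log(1/\eta)$. Apply the
Gaussian tail bound to the first terms and Hoeffding's inequality to the second.
With probability at least $1-2\eta$,
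\[
\sum_jG_{r_j}(x_j)\ge\e^2e^{-2\e^2}\sum_j(1-p_j^*)-\e\sqrt{2Nu}-\e^2\sqrt{Nu/2}.
\]
If $\sum_j(1-p_j^*)\ge\alpha N$, this is at least $\e\sqrt{2N\log(1/\delta)}$ by
assumption.

\section{Proof of Lemma \ref{lem:ibp}}\label{app:ibp}
The map $\Phi(z)=z-tv(z)$ is injective, because $tv$ is a contraction. The
eigenvalues of $tJ$ lie in $[-1/2,1/2]$, where $\log(1-u)\ge-u-u^2$. Therefore
\[
\det\nabla\Phi=\det(I-tJ)\ge\exp\big(-t\tr J-t^2\|J\|_{\mathrm F}^2\big).
\]
By Taylor's formula,
$U(\Phi(z))\le U(z)-t\ip{\nabla U(z)}{v(z)}+t^2b(z)/2$. Insert these two
estimates into the change of variables inequality
\[
\int e^{-U(\Phi(z))}\det\nabla\Phi(z)\,dz\le\int e^{-U(z)}\,dz,
\]
and divide by the right side.

\section{Proof of Theorem \ref{thm:optimal}}\label{app:optimal}
Under \eqref{eq:regime}, the quantities $D$, $K_0$, $F_0$ and $N$ all tend to
infinity. Let $\omega=10\sigma\sqrt{\log(Nd)}$, so that $\omega\to0$, and let
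$\mathcal E=\{\|\sigma\xi\|_\infty\le\omega/5\}$. This event depends only on
$\theta$, and a union bound gives $\PP(\mathcal E)\ge1-2/(Nd)$. On $\mathcal E$,
\begin{equation}\label{eq:ratio}
e^{-2\omega/5}\le p_j(i)/p_j^0(i)\le e^{2\omega/5}\qquad\text{for all }i,j.
\end{equation}

\subsection*{Part (a)}
We have $F=\sum_j\sum_{i\ne k}p_j(i)p_j(k)$, so $F\ge e^{-\omega}F_0$ on
$\mathcal E$. In the other direction, Jensen's inequality gives
$p_j(i)\le p_j^0(i)\exp(\sigma\ip{e_i-p_j^0}{\xi_j})$. Since
$\|e_i+e_k-2p_j^0\|_2^2\le8$, it follows that $\E F\le e^{4\sigma^2}F_0$.

Choose $\e^2=2e^{-4\sigma^2}D/F_0$. By Proposition \ref{prop:undet}, the
distortion is at most $D$. Notice that $\e=o(\sigma)$. Now take
\[
n=e^{-\omega}F_0,\qquad K=\kappa K_0,\qquad
\log(1/\eta)=\sqrt{\log(1/\delta)}.
\]
The left side of \eqref{eq:main} is $(1-o(1))\sqrt{F_0/2}$, and the right side
is $(\rho+\sqrt\kappa+o(1))\sqrt{F_0/2}$. As $\rho+\sqrt\kappa<1$, Theorem
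\ref{thm:main} eventually applies. It bounds
$\PP\{x\notin B_\theta,\ \text{False}\}$ by $\eta+\PP(\mathcal E^c)\to0$.

\subsection*{Part (b)}
For $a\in\R^{N\times d}$, let $P_a$ be the product model with logits $m+a$. Thus
$p_\theta=P_{\sigma\xi}$. Define the seminorm
\[
\|a\|_*^2=\sum_j\Var_{i\sim p_j^0}a_j(i)
=\frac12\sum_j\sum_{i,k}p_j^0(i)p_j^0(k)\big(a_j(i)-a_j(k)\big)^2 .
\]
Suppose that $\|a\|_\infty,\|a'\|_\infty\le\omega$. Along the segment from $a$ to
$a'$, each token probability is at most $e^{2\omega}$ times its base value. The
same is then true of each variance. Taylor's formula for the log-partition
function, and independence of the tokens, give
\begin{equation}\label{eq:local}
\KL(P_a\|P_{a'})\le\tfrac12e^{2\omega}\|a-a'\|_*^2,\qquad
\Var_{P_a}\log\frac{P_a}{P_{a'}}\le e^{2\omega}\|a-a'\|_*^2 .
\end{equation}

{\bf The attack.} Fix $\lambda\in(0,\rho)$ and $\kappa'$ with
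$(1-\lambda)^2<\kappa'<\kappa$. Let $\mu_j$ be the marginal law of token $j$
under the published distribution $q$. The adversary computes
$\mu_j(i)/p_j^0(i)-1$, clips it to $[-\omega,\omega]$, and calls the result
$u_j(i)$. He outputs $x\sim P_{\lambda u}$.

We compare $u$ with $w_j(i)=p_j(i)/p_j^0(i)-1$, which depends only on $\theta$.
By \eqref{eq:ratio}, $\|w\|_\infty\le\omega$ on $\mathcal E$ once $\omega$ is
small. Since $p_\theta$ is a product measure,
\[
\KL(q\|p_\theta)\ge\sum_j\KL(\mu_j\|p_j)
=\sum_{j,i}p_j^0(i)\,\psi\Big(\frac{\mu_j(i)}{p_j^0(i)},\,1+w_j(i)\Big),
\]
where $\psi(s,t)=s\log(s/t)-s+t$. As a function of $s$, this has second
derivative $1/s$ and attains its minimum $0$ at $s=t$. So if $t$ lies in
$[1-\omega,1+\omega]$, clipping $s$ to that interval can only decrease $\psi$.
On the interval, $\psi(s,t)\ge(s-t)^2/(2+2\omega)$. We conclude that
\begin{equation}\label{eq:uw}
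\E\big[\|u-w\|_*^2\,\mathbf 1_{\mathcal E}\big]\le2(1+\omega)D .
\end{equation}

{\bf The attack often escapes detection.} Condition on $\mathcal E$, and compare
two joint laws of $\theta$, the key, $q$ and $x$. In the first,
$x\sim P_{\lambda u}$; in the second, $x\sim P_{\lambda w}$. By
\eqref{eq:local} and \eqref{eq:uw}, the divergence of the first from the second
is at most $(1+o(1))\lambda^2D$. The second satisfies $H_0$, so under it the
detector returns True with probability at most $\delta$. By the data processing
inequality, the attack satisfies
\[
\PP\{\text{True}\,|\,\mathcal E\}
\le\frac{(1+o(1))\lambda^2D+\log2}{\log(1/\delta)}
\ \longrightarrow\ \frac{\lambda^2}{\rho^2}<1 .
\]

{\bf The attack avoids every atypical family.} We have
$1+w_j(i)=C_je^{\sigma\xi_j(i)}$ for some $C_j>0$. By the mean value theorem, on
$\mathcal E$ the ratio of $w_j(i)-w_j(k)$ to $\sigma(\xi_j(i)-\xi_j(k))$ lies in
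$[1-\omega,1+\omega]$. Hence $\|w-\sigma\xi\|_*\le\omega\|\sigma\xi\|_*$, and
\[
\|\lambda u-\sigma\xi\|_*\le\|u-w\|_*+(1-\lambda+\omega)\|\sigma\xi\|_* .
\]
By \eqref{eq:uw} and $D=o(K_0)$, the first term is $o(\sqrt{K_0})$ in
probability.

For the second term, $\|\xi\|_*^2$ is a Gaussian quadratic form whose matrix has
trace $F_0$ and eigenvalues in $[0,1/2]$. Its mean is $F_0$ and its variance is
at most $F_0$. So, with probability tending to one,
\[
\tfrac12\|\lambda u-\sigma\xi\|_*^2\le\big((1-\lambda)^2+o(1)\big)K_0 .
\]
By \eqref{eq:local} and Chebyshev's inequality, it follows that
$P_{\lambda u}(x)\le e^{\kappa'K_0}p_\theta(x)$ with probability tending to one.
Every $\kappa K_0$-atypical family therefore satisfies
\[
\PP\{x\in B_\theta\}\le o(1)+e^{\kappa'K_0}\,\E\,p_\theta(B_\theta)\to0 .
\]
Altogether,
$\liminf\PP\{x\notin B_\theta,\ \text{False}\}\ge1-\lambda^2/\rho^2>0$. Hence the
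scheme is not $\kappa K_0$-unremovable.

\end{document}
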